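\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Nonlinear Extrapolation Under the Neural Tangent Kernel\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide ReLU network fitted to a fixed sample is asymptotically linear along rays. This is commonly taken to mean that such networks cannot extrapolate nonlinear targets. We prove that they can, once the input dimension is large compared with the logarithm of the sample size $n$. A ReLU MLP of any depth, trained to interpolation in the NTK regime on a spherical shell, converges to quadratic, polynomial and entire targets at every radius $R$ beyond the shell. The rate is $n^{-\gamma(R)+o(1)}$, where $\gamma$ is given by a harmonic measure, and this exponent is exact. Below an explicit critical radius the error diverges. We also find the exact rate for training on a ball, and the order of the best worst-case exponent for general shifts of the distribution when the target lies in the RKHS. Finally, we show that two-layer networks of controlled norm extrapolate polynomials outside the NTK regime.
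\end{abstract}

\section{Introduction}

Xu et al.\ \cite{xu} showed that a two-layer ReLU multilayer perceptron (MLP) in the \textit{neural tangent kernel} (NTK) regime becomes linear along every ray from the origin. They concluded that ReLU MLPs fail to extrapolate most nonlinear functions, with quadratics as the first example, and this remains the usual reading \cite{rocha,wei}. Kim \cite{kim} asked whether linearity is the whole story. That paper translates a finite training set to infinity and argues that the predictor is then quadratic near the origin. Both statements describe the shape of the predictor for a fixed number of samples. They leave open the underlying question: given more and more data from one region, can an ordinary ReLU network learn the \textit{correct} nonlinear function in another?

We show that in high dimension it can, and we determine the rate. Theorem 1 treats training inputs whose norms fill an interval $[r_1,r_2]$. For a quadratic target, the error at any radius $R>r_2$ decays like a power of $n$, and the exponent is found exactly. The architecture, the inputs and the loss are unchanged, and the network is not told the degree of the target. The theorem also finds that the origin is special, as \cite{kim} suggested, but in the opposite sense: it is near the origin that extrapolation fails.

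The reason is that the ReLU kernel is singular only at aligned inputs, and independent high-dimensional inputs are almost never aligned. As a result the predictor, viewed as an $L^2$ function of the input direction, is analytic in the radius up to a negligible error. Fitting the data then forces analytic continuation.

Section 2 gives the setting and Section 3 states the results. Standard tools are collected in \S A.1. Three lemmas are proved in \S A.2--A.4 and combined into Theorem 1 in \S A.5. The remaining theorems are proved in \S A.6--A.8. No result of \cite{kim} is used.

\section{Preliminaries}

\textbf{Background on NTK:} Consider a ReLU MLP with $L\ge1$ hidden layers that receives $\hat\x=[\x|1]$, $\x\in\mathbb R^d$, and has no other biases. The case $L=1$ is the two-layer model of \cite{xu,kim}. In the NTK regime, with zero initial output, gradient descent on the squared loss converges to the minimum-norm kernel interpolant \cite{jacot,arora}. Put $\z=\z(\x)=\hat\x/|\hat\x|$. Up to a constant factor the kernel is $|\hat\x||\hat\x'|\,k(\z\cdot\z')$, where $k=k_L/(L+1)$ and \cite{bm}
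\begin{gather*}
\kappa_0(\rho)=\frac12+\frac{\arcsin\rho}{\pi},\qquad \kappa_1(\rho)=\frac1\pi+\int_0^\rho\kappa_0,\\
\Sigma_0=k_0=\rho,\qquad \Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad k_l=k_{l-1}\,\kappa_0(\Sigma_{l-1})+\Sigma_l .
\end{gather*}
Thus $k(\rho)=\sum_ja_j\rho^j$ with $a_j\ge0$ and $\sum_ja_j=1$. The reproducing kernel Hilbert space (RKHS) $\HH$ of $k(\z\cdot\z')$ on the closed unit ball consists of the series
\[
F(\z)=\sum_{j:\,a_j>0}\langle F_j,\z^{\otimes j}\rangle,\qquad \|F\|^2=\sum_{j:\,a_j>0}|F_j|^2/a_j<\infty .
\]
Here the $F_j$ are real symmetric tensors and $|\cdot|$ is the Frobenius norm. We write $F_{\le J}$ for the terms of degree at most $J$. For a target $g$, put $G(\z(\x))=g(\x)/|\hat\x|$. The trained network is
\[
f(\x)=|\hat\x|\,F(\z(\x)),\qquad F=\operatorname{argmin}\{\|H\|:\ H(\z_i)=G(\z_i),\ i=1,\dots,n\}.
\]

\textbf{Background on Neural Network Extrapolation:} Theorem 1 of \cite{xu} fixes the sample and sends the test radius to infinity. The positive results for MLPs in that paper concern linear targets. We fix the test radius and let the sample grow. Some assumption on the dimension is then necessary. For $d=L=1$, the formula for $k$ shows that to the right of the data $f$ lies in the span of $1$, $x$, $\arctan x$ and $x\arctan x$. No amount of data brings it close to $x^2$ there.

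\textbf{Problem Setup:} We let $n\to\infty$. The dimension $d$, the law $\nu$ of a random unit vector $\bxi$, and the target $g$ may depend on $n$. The depth and all radii are fixed. Training inputs are i.i.d.\ from the law $P$ of $r\bxi$. Here $r$ is independent of $\bxi$, takes values in $[r_1,r_2]$ with $0<r_1<r_2$, and has a density bounded below by a positive constant. The test distribution $Q$ is the law of $R\bxi$, with $R$ independent and uniform on $[R_1,R_2]$, $0<R_1<R_2$. For an independent copy $\bxi'$ of $\bxi$ we assume
\begin{equation}\label{H}
\frac{\log\PP(|\bxi\cdot\bxi'|>\eta)}{\log n}\longrightarrow-\infty\qquad\text{for every }\eta>0 .
\end{equation}
If $L=1$, we also assume that $\bxi$ and $-\bxi$ have the same law.

Targets are given by series, with a size measured by
\[
g(\x)=\sum_{i,j\ge0}|\x|^{2i}\langle A_{ij},\x^{\otimes j}\rangle,\qquad [g]_\Lambda=\sum_{i,j}\Lambda^{i+j}|A_{ij}| .
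\]
Let $g_p$ be the homogeneous part of degree $p$, and let $T=\frac12\log n$ unless stated otherwise. We call $g$ \textit{admissible} if $[g]_\Lambda\le e^{o(T)}$ for every fixed $\Lambda$. We call it \textit{nonlinear} if $\|g_p\|_{L^2(\nu)}\ge e^{-o(T)}$ for some fixed $p\ge2$.

\textit{Clarifying the Training Data:} Condition \eqref{H} requires neither rotation invariance nor independent coordinates. For the uniform law on the sphere or on $\{\pm d^{-1/2}\}^d$, the probability in \eqref{H} is at most $2e^{-d\eta^2/2}$, so $\log n=o(d)$ suffices. The targets $|\x|^2$ and $\cos|\x|$ are always admissible and nonlinear. For these two laws and $d=n^{o(1)}$, so are $x_1x_2$ and $\sum_i\cos(2\pi x_i)$.

\textit{Clarifying the Notation:} Put $\ell=2$ if $L=1$, and $\ell=1$ if $L\ge2$. Write $t_r=(1+r^2)^{-1/2}$ and $s(t)=\sqrt{1-t^2}$, so that $\z(r\bxi)=(s(t_r)\bxi,t_r)$. Let
\[
E=[t_{r_2},t_{r_1}],\qquad W=\{t^\ell:t\in E\}.
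\]
The open unit disc is $\D$, and the dot product is bilinear on complex vectors. The empirical $L^2$ norm is $\|\cdot\|_n$. In the theorems, $o(1)$ denotes convergence to zero in probability.

\subsection{Related Work}

Besides \cite{xu,kim}, Ziomek, Whittle and Osborne \cite{ziomek} determine when deep NTK predictors stay bounded far from the data. Canatar, Bordelon and Pehlevan \cite{canatar} give replica formulas for the out-of-distribution error of kernel regression. Kalavasis, Zadik and Zampetakis \cite{kzz} prove transfer between disjoint supports for low-degree polynomial estimators, and contrast this with the failure of ReLU networks in two dimensions. Further extrapolation bounds appear in \cite{wei,adcock}, and \cite{adcock} identifies a benefit of high dimension, starting from polynomial spaces suited to the target class. We know of no earlier proof that the standard ReLU NTK interpolant converges to a quadratic target at a fixed distance from the training support.

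Several ideas below come from elsewhere. L\'evy observed that Brownian motion with a Hilbert space parameter is determined by its values on any ball, and Berman \cite{berman} proved such determinism for isotropic Gaussian processes on the Hilbert sphere. Lemma 1 is a finite-dimensional, quantitative relative of this fact. Splitting a dot-product kernel into a low-degree part and a nearly diagonal part is standard for in-distribution learning \cite{gmmm}. Power laws for the continuation of analytic functions are studied in \cite{dt,gh}. Lemma 2 uses Walsh's interpolation method, and Lemma 3 adapts his argument for exact rates of convergence \cite{walsh}. Theorem 4 uses the Fourier and variation-norm descriptions of two-layer networks \cite{barron,bach}, and is related in spirit to the radial depth separation of \cite{es}.

\section{Theoretical Contributions}

Let $\omega$ be the harmonic measure of $W$ in $\D$. This is the continuous function on $\overline\D$ that equals $1$ on $W$, vanishes on the unit circle, and is harmonic elsewhere. Define
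\[
\omega_0=\omega(0),\qquad \gamma(R)=\tfrac12\big(\omega(t_R^\ell)-\omega_0\big).
\]

\begin{remark}
We have $\gamma(R)>0$ for $R>R_*$ and $\gamma(R)<0$ for $R<R_*$, where
\[
R_*=\frac{r_1r_2}{\sqrt{2+r_1^2+r_2^2}}\quad(L=1),\qquad
R_*=\frac{r_1r_2}{\sqrt{1+r_1^2}+\sqrt{1+r_2^2}}\quad(L\ge2).
\]
In both cases $R_*<r_1$. As $R\to\infty$, $\gamma(R)\asymp R^{-2}$ for $L=1$ and $\gamma(R)\asymp R^{-1}$ for $L\ge2$.
\end{remark}

\begin{theorem}
Let $\gamma_Q=\min_{R_1\le R\le R_2}\gamma(R)$. At every depth, and for every admissible nonlinear target,
\[
\|f-g\|_{L^2(Q)}=n^{-\gamma_Q+o(1)} .
\]
The upper bound holds for every admissible target.

Suppose instead that the labels $y_i$ carry independent centered noise of bounded variance, and that $F$ minimizes $\frac1n\sum_i(f(\x_i)-y_i)^2+n^{-\beta}\|F\|^2$ for a fixed $\beta\in(0,\frac12]$. Then both statements hold with $\beta\gamma_Q$ in place of $\gamma_Q$.
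\end{theorem}

\textit{Consequences:} The error tends to zero on every shell outside the training shell. For nonlinear targets it diverges on every shell that reaches below $R_*$. For uniform $\nu$ and any nonzero quadratic form $g$, rescaling gives a relative error of at most $d\,n^{-\gamma_Q+o(1)}$, so polynomially many samples in $d$ suffice for outward extrapolation. A second hidden layer improves the exponent at large radii from order $R^{-2}$ to order $R^{-1}$, and further layers leave it unchanged. This gain comes from parity, since the spectral decay of the kernel is otherwise the same at all depths \cite{bb}.

\textit{Theorem 1 Proof Sketch:} A quadratic target is not in the RKHS, because $G$ has a pole at $t=0$. The norm of the interpolant therefore grows with $n$. Lemma 2 bounds this norm by $n^{\omega_0/2+o(1)}$ and the in-distribution error by $n^{(\omega_0-1)/2+o(1)}$. Lemma 1 extends the error to a holomorphic function of $t$ on the punctured disc, so its normalized logarithm is subharmonic. The network cannot cancel the singularity of the target at $t=0$. This forces equality in the maximum principle, and Lemma 3 then determines the exponent at every radius.

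\begin{lemma}
Let $Z,Z'$ be i.i.d.\ in $\mathbb C^{d+1}$ with $|Z|^2\le3$. Suppose that $\PP(|Z\cdot\overline{Z'}|>\rho)\le9^{-J}$ for some $\rho\le1$. Then every $H\in\HH$ satisfies $\|H_{\le J}(Z)\|_{L^2}\le2\|H\|$. If $Z$ is a real unit vector, then also
\[
\|H(Z)-H_{\le J}(Z)\|_{L^2}\le(\rho^{2J}+9^{-J})^{1/4}\|H\| .
\]
\end{lemma}

\begin{lemma}
Let $T\to\infty$ and let $g$ be admissible. There is $G^*\in\HH$ such that
\[
\|G^*\|\le e^{T(\omega_0+o(1))},\qquad \sup_{r_1\le|\x|\le r_2}|(G-G^*)(\z(\x))|\le e^{T(\omega_0-1+o(1))}.
\]
\end{lemma}

\begin{lemma}
Let $u$ be subharmonic on $\D\setminus\{0\}$, and suppose that
\begin{itemize}
\item[(i)] $u\le\omega_0$ everywhere;
\item[(ii)] $u\le\omega_0-1$ on $E$;
\item[(iii)] $\max_{|t|=\delta}u(t)\ge0$ for every $\delta\in(0,1)$;
\item[(iv)] if $\ell=2$, then $u(-t)\le\max(u(t),0)$ for all $t$.
\end{itemize}
Then $u(t)=\omega_0-\omega(t^\ell)$ for $0<t<1$.
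\end{lemma}

The uniform distribution on a ball has almost no spread of radii. It still yields extrapolation, at a slower rate that has an elementary form.

\begin{theorem}
Let $P$ be uniform on $\{|\x|\le r\}$ and $\nu$ uniform on the sphere. Define $T$ by $n=d^{2T}$, and suppose that $d\to\infty$, $T\to\infty$ and $\log n=d^{o(1)}$. For every target that is admissible and nonlinear with respect to this $T$, the interpolant satisfies
\[
\|f-g\|_{L^2(Q)}=\Big(\max_{R_1\le R\le R_2}\theta(R)+o(1)\Big)^{T},\qquad
\theta(R)=\frac{|t_R^\ell-t_r^\ell|}{t_r^\ell\,(1-t_r^\ell t_R^\ell)} .
\]
The upper bound holds for every admissible target, and $\theta(R)<1$ for all $R>r$.
\end{theorem}

For the two-layer network on the unit ball, $\theta(R)=2|R^2-1|/(2R^2+1)$.

The next theorem allows arbitrary shifts when the target lies in the RKHS, as $\x^\top A\x/|\hat\x|$ does. Fix $R\ge1$ and $c_0>0$. Call a distribution on $\{|\x|\le R\}$ \textit{diffuse} if every ball of radius $c_0$ has mass at most $e^{-c_0d}$. For suitable constants, examples are the uniform laws on the unit ball, on the cube $[-d^{-1/2},d^{-1/2}]^d$, and on their translates and dilates.

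\begin{theorem}
Let $P$ and $Q$ be diffuse, with $P$ uniform on a convex body that contains a ball of radius $1/d$. Let $d\ge2$ and $2\le n\le e^d$. With probability at least $1-1/n$, every target with $G\in\HH$ satisfies
\[
\|f-g\|_{L^2(Q)}\le C\|G\|\,n^{-c/\log d},
\]
where $c,C>0$ depend only on $R$ and $c_0$.

Conversely, let $P$ be uniform on the unit ball, $Q$ uniform on the sphere of radius $2$, and $d\le n\le e^{\sqrt d}$. With probability tending to one as $d\to\infty$, some target with $\|G\|=1$ vanishes on the sample and has $\|g\|_{L^2(Q)}\ge n^{-C_L/\log d}$.
\end{theorem}

Since $g$ and $-g$ give the same labels in the converse, no method improves the order of the exponent in this worst-case guarantee. The last theorem leaves the NTK regime. Write $\|g\|_1$ for the sum of the absolute values of the coefficients of a polynomial $g$.

\begin{theorem}
Let $P$ be the shell distribution of Section 2 with $\nu$ uniform on the sphere, for any $d$ and any $n\ge2$. Fix $R>r_2$ and $p$. There are $c,C>0$, independent of $d$, $n$ and the width, for which the following holds with probability at least $1-1/n$. For every polynomial $g$ of degree at most $p$ and every network $f(\x)=\sum_j\alpha_j(\w_j\cdot\hat\x)_+$,
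\[
\|(f-g)(R\bxi)\|_{L^2(\nu)}\le CV\Big(\frac{\|f-g\|_n}{V}+\frac1n+e^{-d}\Big)^{c},\qquad V=\|g\|_1+\sum_j|\alpha_j||\w_j| .
\]
In particular, at any width of at least $n+1$, every interpolant that minimizes $\sum_j(\alpha_j^2+|\w_j|^2)$ has error at most $C\|g\|_1(1/n+e^{-d})^c$ at radius $R$.
\end{theorem}

\section{Conclusion}

Linearity at infinity does not prevent a ReLU network from extrapolating a nonlinear target. When $d\gg\log n$, the NTK interpolant continues the target analytically to every larger radius, at a rate set by a harmonic measure. The exponent is small at distant radii, so the effect may require very large samples to be seen.

Theorems 1--3 concern infinite width with a bias in the first layer only. Theorem 4 holds at finite width, but it does not assert that gradient descent finds a network of small norm. For polynomial targets we have treated radial shifts only, and their exact rate under translations remains open.

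\appendix
\section{Proofs}

\subsection{The NTK Gram Matrix and Standard Tools}

\textit{Coefficients:} The odd Taylor coefficients of $\arcsin$ are positive and of order $j^{-3/2}$. Hence the even coefficients of $k_1=\rho\kappa_0+\kappa_1$ are at least $c(1+j)^{-3/2}$, and its only odd term is $\rho$. Coefficientwise, $k_2\ge k_1\cdot(\frac12+\frac{\rho}{2\pi})$ and $k_l\ge k_{l-1}/2$. Therefore
\begin{equation}\label{coef}
a_j\ge c_L(1+j)^{-3/2}\ \text{ if $\ell$ divides $j$},\qquad a_3=a_5=\dots=0\ \text{ if }\ell=2 .
\end{equation}

\textit{The Gram matrix:} Suppose that $|\z_i\cdot\z_{i'}|\le\rho<1$ for $i\ne i'$, with $\rho$ fixed. Take an even $j\le C\log n$ with $n\rho^j\le\frac12$. By Gershgorin's theorem the matrix $((\z_i\cdot\z_{i'})^j)$ has eigenvalues at least $\frac12$. The other entrywise powers are positive semidefinite, so the Gram matrix of $k$ has eigenvalues at least $a_j/2$. Thus any values $b_i$ have an interpolant $H\in\HH$ with
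\begin{equation}\label{gram}
H(\z_i)=b_i,\qquad \|H\|\le C\sqrt n\,\log n\,\max_i|b_i| .
\end{equation}

\textit{Sampling:} We use the following case of \cite[Theorem 1]{sst}. Suppose that a function class is uniformly bounded by a constant and has empirical Rademacher complexity $O(n^{-1/2})$ on every sample. Then, with probability at least $1-1/n$, all its members satisfy
\begin{equation}\label{samp}
\|h\|_{L^2(P)}\le2\|h\|_n+Cn^{-1/2}\log^2n .
\end{equation}
This applies to the unit ball of $\HH$ because $k(1)=1$.

\textit{Potential theory:} The facts in this paragraph are standard; see \cite{ransford}. If $h$ is holomorphic with values in a Hilbert space, then $\log\|h\|$ is subharmonic. A subharmonic function that is bounded above near an isolated singularity extends subharmonically, with value equal to its upper limit. Let $\omega_{I,U}$ be the harmonic measure of a segment $I$ inside a bounded convex domain $U$. The \textit{two-constants theorem} says that a subharmonic function that is at most $a$ on $I$ and at most $b$ on $U$ is at most $a\,\omega_{I,U}+b(1-\omega_{I,U})$.

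If $U$ is a fixed disc centered at an endpoint $t_0$ of $I$, and $I$ has small length $\delta$, then
\begin{equation}\label{short}
\omega_{I,U}(t)\ge\frac{\log(1/|t-t_0|)-C}{\log(1/\delta)}\qquad\text{for }t\in U,\ |t-t_0|\ge\delta .
\end{equation}
Indeed, the Green function $\mathcal G$ of $\mathbb C\setminus I$ with pole at infinity equals $\log(|t-t_0|/\delta)+O(1)$ there. The maximum principle gives $\omega_{I,U}\ge1-\mathcal G/\min_{\partial U}\mathcal G$.

\begin{proof}[Proof of Remark 1]
The function $\omega$ is superharmonic and vanishes on the circle. By the Riesz decomposition there is a finite positive measure $\mu$ on $W$ with
\begin{equation}\label{riesz}
\omega(w)=-\int_W\log|b_a(w)|\,d\mu(a),\qquad b_a(w)=\frac{w-a}{1-aw}.
\end{equation}
So $\omega'>0$ on $(-1,\min W)$ and $\omega'<0$ on $(\max W,1)$. In particular $\gamma(R)\asymp t_R^\ell\asymp R^{-\ell}$ for large $R$. Let $w_1,w_2$ be the endpoints of $W$, and put $w_*=(w_1+w_2)/(1+w_1w_2)$. The disc automorphism $-b_{w_*}$ exchanges $w_1$ with $w_2$ and $0$ with $w_*$. Hence $\omega(w_*)=\omega_0$, and solving $t_R^\ell=w_*$ gives $R_*$.
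\end{proof}

\subsection{Proof of Lemma 1}

\begin{proof}
For a set $I$ of degrees, let $H_I$ and $k_I$ be the corresponding parts of $H$ and $k$. Put $\Phi(\z)=(\sqrt{a_j}\,\z^{\otimes j})_{j\in I}$. Then $H_I(\z)$ is the inner product of $\Phi(\z)$ with a vector of norm at most $\|H\|$. The operator norm of $\E\,\Phi(Z)\Phi(Z)^*$ is at most its Hilbert--Schmidt norm, so
\[
\E|H_I(Z)|^2\le\|H\|^2\Big(\E\,|k_I(Z\cdot\overline{Z'})|^2\Big)^{1/2}.
\]
For $I=\{j\le J\}$, we have $|k_I|\le1$ when $|Z\cdot\overline{Z'}|\le\rho$, and $|k_I|\le3^J$ always. The expectation on the right is then at most $2$. For $I=\{j>J\}$ and real unit vectors, the corresponding bounds are $\rho^J$ and $1$. The expectation is then at most $\rho^{2J}+9^{-J}$.
\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
Choose finite products $B$ of factors $b_a$, $a\in W$, whose zero-counting measures divided by $T$ converge weakly to $\mu$. Extend $\omega$ by \eqref{riesz} to $|w|<1/\max W$. Then $T^{-1}\log|B|\to-\omega$ locally uniformly off $W$. The maximum principle on curves close to $W$ gives $\max_W|B|\le e^{-T(1-o(1))}$.

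Fix a small $\eta>0$. Since $\D\setminus W$ is conformally an annulus, $\Gamma=\{\omega=\omega_0+\eta\}$ is an analytic Jordan curve around $W$. The curve and its interior avoid $(-1,0]$, where $\omega\le\omega_0$. For $\z(\x)=(\check\z,t)$ we have $\x=\check\z/t$ and $|\check\z|^2=1-t^2$. Hence
\[
G(\z)=\sum_{i,j}\phi_{ij}(t^\ell)\langle A_{ij},(t\check\z)^{\otimes j}\rangle,\qquad \phi_{ij}(t^\ell)=(1-t^2)^i\,t^{1-2i-2j}.
\]
With the principal branch of $t=w^{1/\ell}$, the function $\phi_{ij}(w)$ is holomorphic on and inside $\Gamma$. It is bounded there by $\Lambda^{1+i+j}$ for some $\Lambda=\Lambda(\eta)\ge1$. Define
\[
q_{ij}(w)=\frac1{2\pi\ii}\oint_\Gamma\frac{B(\zeta)-B(w)}{\zeta-w}\,\frac{\phi_{ij}(\zeta)}{B(\zeta)}\,d\zeta ,
\]
which is holomorphic for $|w|<1/\max W$. Inside $\Gamma$, Cauchy's formula gives
\begin{equation}\label{hermite}
\phi_{ij}(w)-q_{ij}(w)=\frac{B(w)}{2\pi\ii}\oint_\Gamma\frac{\phi_{ij}(\zeta)\,d\zeta}{(\zeta-w)B(\zeta)} .
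\end{equation}
Choose $\eta'>0$ so small that $|\omega|\le\eta$ on $|w|=1+\eta'$. For large $T$, uniformly in $i$ and $j$,
\[
\max_W|\phi_{ij}-q_{ij}|\le C\Lambda^{i+j}e^{T(\omega_0-1+2\eta)},\qquad
\max_{|w|=1+\eta'}|q_{ij}|\le C\Lambda^{i+j}e^{T(\omega_0+3\eta)} .
\]
Set $G^*=\sum_{i,j}q_{ij}(t^\ell)\langle A_{ij},(t\check\z)^{\otimes j}\rangle$. The first bound gives $|G-G^*|\le C[g]_\Lambda e^{T(\omega_0-1+2\eta)}$ on the shell.

The polynomial $t^{\ell m}\langle A_{ij},(t\check\z)^{\otimes j}\rangle$ is homogeneous of degree $\ell m+2j$, a multiple of $\ell$. By \eqref{coef}, its norm in $\HH$ is at most $C(1+m+j)|A_{ij}|$. Cauchy's estimate bounds the $m$th Taylor coefficient of $q_{ij}$ by $(1+\eta')^{-m}$ times the second bound. Summing gives $\|G^*\|\le C[g]_{2\Lambda}e^{T(\omega_0+3\eta)}$. Now use admissibility and let $\eta\to0$ sufficiently slowly.
\end{proof}

\subsection{Proof of Lemma 3}

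\begin{proof}
By (i), $u$ extends subharmonically to $\D$, and $u(0)\ge0$ by (iii). Put $v(t)=u(t)+\omega(t^\ell)-\omega_0$. This function is upper semicontinuous and satisfies $v(0)\ge0$. It is at most $0$ on $E$, and its upper limit at the unit circle is at most $0$. It suffices to prove that $v=0$ on a neighborhood of $(0,1)$ with $E$ removed, since semicontinuity then gives $v=0$ on $E$.

If $\ell=1$, then $v$ is subharmonic on the connected set $\D\setminus E$. It is at most $0$ there and attains this value at $0$, so it vanishes identically.

Let $\ell=2$ and $U=\{t\in\D:\operatorname{Re}t>0\}\setminus E$. Then $v$ is subharmonic on the connected set $U$. Suppose that $v\not\equiv0$ on $U$, and let $m\ge0$ be the supremum of $v$ over $\{t\in\D:\operatorname{Re}t\ge0\}$. By the strong maximum principle and the boundary bounds, $v<m$ on $U$, and $m$ is attained at a point $t_0$ of the imaginary axis. If $m=0$, we take $t_0=0$.

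The function $\psi(t)=m+\omega_0-\omega(t^2)$ is even and harmonic near $t_0$. We have $u\le\psi$ for $\operatorname{Re}t\ge0$, with equality at $t_0$. Compare $m-v$ with the harmonic measure of a compact arc of the semicircle in a small half-disc at $t_0$, as in Hopf's lemma. This gives $c>0$ with
\[
u(t)\le\psi(t)-c\operatorname{Re}t\qquad\text{for $t$ near $t_0$ with }\operatorname{Re}t>0 .
\]
On the other side of the axis, (iv) gives
\[
u(t)\le\max(\psi(t),0)\le\psi(t)+C|t-t_0|^2\qquad\text{for $t$ near $t_0$ with }\operatorname{Re}t<0 .
\]
To check the last inequality, suppose first that $m>0$. Then $\psi(t_0)\ge m>0$, because $\omega\le\omega_0$ on $(-1,0]$. If $m=0$, then $t_0=0$ and $\psi(t)=O(|t|^2)$.

Averaging over a circle of small radius $\delta$ about $t_0$ gives $u(t_0)\le\psi(t_0)-c\delta/\pi+C\delta^2<u(t_0)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem 1}

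\begin{proof}
The predictor is linear in the labels. With $M=1+[g]_1$, any admissible $g$ is the difference of the admissible nonlinear targets $g+M|\x|^2$ and $M|\x|^2$. It therefore suffices to treat nonlinear targets.

\textit{Step 1: Norm and in-distribution error.} We claim that, on events of probability tending to one,
\begin{equation}\label{basic}
\|F\|\le e^{T(\omega_0+o(1))},\qquad \|F-G\|_{L^2(P)}\le e^{T(\omega_0-1+o(1))},
\end{equation}
with deterministic $o(1)$ terms. By \eqref{H} and a union bound, we may assume that $|\z_i\cdot\z_{i'}|\le(1+t_{r_1}^2)/2<1$ for all $i\ne i'$. Apply \eqref{gram} to the values of $G-G^*$ and add the result to $G^*$. Since $\sqrt n=e^T$, Lemma 2 shows that this interpolant of the labels has norm at most $e^{T(\omega_0+o(1))}$. This proves the first bound. The second follows from \eqref{samp} applied to $(F-G^*)/\|F-G^*\|$, because $\|F-G^*\|_n=\|G-G^*\|_n$.

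In the noisy case take $T=\frac\beta2\log n$, so that the penalty is $e^{-2T}\|F\|^2$ and $e^{-2T}\ge n^{-1/2}$. Let $\varepsilon_i$ be the noise, and put $\Xi=\frac1n\sum_i\varepsilon_i|\hat\x_i|\,k(\z_i\cdot{}\,\cdot\,)$. Then $\E\|\Xi\|^2\le C/n$, so $\|\Xi\|\le e^{-2T}\log n$ with probability tending to one. Comparing the objective at $F$ and at $G^*$ gives
\[
e^{2T}\|F-G\|_n^2+\|F\|^2\le Ce^{2T}\|G^*-G\|_n^2+\|G^*\|^2+2\log n\,\|F-G^*\| .
\]
Together with Lemma 2 and \eqref{samp}, this again yields \eqref{basic}.

The rest of the proof is deterministic. It applies to every sequence of samples satisfying \eqref{basic}, and so gives convergence in probability.

\textit{Step 2: A holomorphic error.} By \eqref{H}, there are $\eta_n\to0$ and integers $J=J_n$ with $J/\log n\to\infty$ such that $\PP(|\bxi\cdot\bxi'|>\eta_n)\le9^{-J}$. For $t\in\D$ put $Z(t)=(s(t)\bxi,t)$. Then $|Z(t)|^2\le3$, and $|Z(t)\cdot\overline{Z'(t)}|\le|t|^2+2\eta_n$ except with probability $9^{-J}$. Define
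\[
e_n(t)=F_{\le J}(Z(t))-t\sum_{p\ge0}\big(s(t)/t\big)^pg_p(\bxi).
\]
This is a holomorphic function from $\D\setminus\{0\}$ to $L^2(\nu)$, and norms of its values are taken in $L^2(\nu)$. By admissibility, the second term is at most $e^{o(T)}$ locally uniformly. Lemma 1 and \eqref{basic} give
\begin{align}
\|e_n(t)\|&\le e^{T(\omega_0+o(1))}&&\text{locally uniformly in }t\in\D\setminus\{0\},\label{big}\\
\|e_n(t_R)-t_R\,(f-g)(R\bxi)\|&=O(n^{-A})&&\text{for every $A$, locally uniformly in }R>0.\label{real}
\end{align}
In particular, $\|e_n\|_{L^2(E)}\le e^{T(\omega_0-1+o(1))}$.

\textit{Step 3: The singularity at zero.} The function $y(t)=t/s(t)$ has a single simple zero in $\D$, and $e_n/s+\sum_pg_p\,y^{1-p}$ is holomorphic in $\D$. For $p\ge2$ and $0<\delta<1$ it follows that
\[
g_p=-\frac1{2\pi\ii}\oint_{|t|=\delta}\frac{e_n(t)}{s(t)}\,y(t)^{p-2}y'(t)\,dt .
\]
Since $g$ is nonlinear, $\max_{|t|=\delta}\|e_n(t)\|\ge e^{-o(T)}$.

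If $\ell=1$, put $\sigma_n=1$. If $\ell=2$, then by \eqref{coef} $F$ is an even function plus a linear term $\boldsymbol b\cdot\check\z+b_0t$. In that case put
\[
\sigma_n=1+|b_0|+\|\boldsymbol b\cdot\bxi\|_{L^2(\nu)},\qquad
S(t)=t\sum_p(s(t)/t)^pg_p-s(t)\,\boldsymbol b\cdot\bxi-b_0t .
\]
Let $\mathcal R$ be the isometry of $L^2(\nu)$ induced by $\bxi\mapsto-\bxi$. Changing the signs of both $t$ and $\bxi$ changes the signs of $Z(t)$ and $S(t)$, and preserves the even part of $F_{\le J}$. Hence
\begin{equation}\label{par}
\mathcal R\,e_n(-t)=e_n(t)+2S(t).
\end{equation}
The functions $1$ and $\boldsymbol b\cdot\bxi$ are orthogonal. So on each compact subset of $\D\setminus\{0\}$,
\[
c\,\sigma_n-e^{o(T)}\le\|S(t)\|\le\sigma_ne^{o(T)} .
\]
By \eqref{par}, $\max_{|t|=\delta}\|e_n\|\ge\max_{|t|=\delta}\|S\|$. Combining this with the previous lower bound gives, for both values of $\ell$,
\begin{equation}\label{low}
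\max_{|t|=\delta}\|e_n(t)\|\ge\sigma_ne^{-o(T)} .
\end{equation}

\textit{Step 4: The limit.} Since $1\le\sigma_n\le1+C\|F\|$, every subsequence has a further subsequence on which $T^{-1}\log\sigma_n$ converges to some finite $\tau\ge0$. Along it put
\[
u_n=\frac1T\log\frac{\|e_n\|}{\sigma_n},\qquad u(t)=\limsup_{n\to\infty,\ t'\to t}u_n(t').
\]
The function $u$ is the decreasing limit of the upper regularizations of $\sup_{m\ge n}u_m$. It is therefore subharmonic, as \eqref{low} rules out $u\equiv-\infty$.

For any compact interval $I\subset(0,1)$ of positive length and any real $a$, we have the implication
\begin{equation}\label{trans}
\|e_n\|_{L^2(I)}\le e^{T(a+o(1))}\quad\Longrightarrow\quad u\le a\text{ on }I .
\end{equation}
To prove it, let $h$ be the inner product of $e_n$ with any unit vector. The Gagliardo--Nirenberg inequality gives
\[
\sup_I|h|\le C_m\Big(\|h\|_{L^2(I)}^{1-1/(2m)}\|h^{(m)}\|_{L^2(I)}^{1/(2m)}+\|h\|_{L^2(I)}\Big).
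\]
Bound $h^{(m)}$ by \eqref{big} and Cauchy's estimate. Since $m$ is arbitrary, $\sup_Iu_n\le a+o(1)$. Now apply the two-constants theorem to $u_n$ in a disc around $I$ with closure in $\D\setminus\{0\}$. The harmonic measure of $I$ is continuous and equals $1$ on $I$, so \eqref{trans} follows.

We can now check the hypotheses of Lemma 3. By \eqref{big}, $u\le\omega_0-\tau$, which gives (i). Step 2 and \eqref{trans} give (ii). The bound \eqref{low} and compactness of the circle give (iii). The identity \eqref{par} and the upper bound on $S$ give (iv). Hence $u(t)=\omega_0-\omega(t^\ell)$ on $(0,1)$. Letting $t\to1$ shows that $\tau=0$.

Finally take $I=[t_{R_2},t_{R_1}]$, so that $\max_Iu=-2\gamma_Q$. The definition of $u$ and compactness of $I$ give $\sup_I\|e_n\|\le e^{T(-2\gamma_Q+o(1))}$. By \eqref{trans}, no subsequence can have $\|e_n\|_{L^2(I)}\le e^{Ta}$ with $a<-2\gamma_Q$. As the subsequence was arbitrary, \eqref{real} yields $\|f-g\|_{L^2(Q)}=e^{T(-2\gamma_Q+o(1))}$. Substituting the value of $T$ proves the theorem in both cases.
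\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
As before, we may assume that $g$ is nonlinear. Put $b=b_{t_r^\ell}$, and redefine $\omega=-\log|b|$ and $\omega_0=\omega(0)$. Then $\log\theta(R)=\omega_0-\omega(t_R^\ell)$, which is negative for $R>r$.

We have $\PP(|\x|<r(1-\epsilon))\le e^{-\epsilon d}$. So with probability tending to one, all samples lie in the thin shell $1-2d^{-1}\log n\le|\x|/r\le1$, and \eqref{gram} applies. On this shell $|b(t^\ell)|\le d^{-1+o(1)}$.

Fix $\eta>0$ and repeat the construction of \S A.3 with $B=b^{\lceil(1+\eta)T\rceil}$ and $\Gamma=\{\omega=\omega_0+\eta\}$. It gives $\|G^*\|\le e^{T(\omega_0+O(\eta))}$. By \eqref{hermite}, on the thin shell and for large $n$,
\[
|G-G^*|\le e^{O(T)}d^{-(1+\eta-o(1))T}\le n^{-1/2-\eta/4}.
\]
As in Step 1, $\|F\|\le\|G^*\|+o(1)$ and $\|F-G^*\|_{L^2(P)}\le n^{-1/2+o(1)}$. Since $\eta$ is arbitrary, $\|F\|\le e^{T(\omega_0+o(1))}$. Define $e_n$, $u_n$ and $u$ as in \S A.5. The proofs of \eqref{big}--\eqref{trans}, and of (i), (iii) and (iv), are unchanged.

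It remains to replace (ii). The radii in $[r(1-1/d),r]$ have density bounded below. They correspond to an interval $E_n$ of values of $t$, with endpoint $t_r$ and length of order $1/d=n^{-o(1)}$. We have $\|e_n\|_{L^2(E_n)}\le n^{-1/2+o(1)}$. Rescaling $E_n$ to unit length and applying the Gagliardo--Nirenberg inequality gives the same bound for $\sup_{E_n}\|e_n\|$. Thus $u_n\le-(1-o(1))\log d$ on $E_n$. The two-constants theorem and \eqref{short} give
\[
u(t)\le\log|t-t_r|+C\qquad\text{near }t_r .
\]
So $v(t)=u(t)+\omega(t^\ell)-\omega_0$ is bounded above near $t_r$ and extends subharmonically across it. The proof of Lemma 3 now applies with $E=\emptyset$, and gives $u(t_R)=\log\theta(R)$ for all $R>0$. We conclude as in Step 4.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
Normalize $\|G\|=1$ and put $H=F-G$. Since $F$ is an orthogonal projection of $G$, we have $\|H\|\le1$. As $n\le e^d$, we may assume that $d$ is large. Also $\|H\|_n=0$, so $\|H\|_{L^2(P)}\le Cn^{-1/3}$ on the event \eqref{samp}.

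Let $\x_0$ be the center of the inner ball, and let $X_*\sim P$ and $Y\sim Q$ be independent. Put
\[
X=\x_0+(1-1/d)(X_*-\x_0),\qquad X_\zeta=(1-\zeta)X+\zeta Y,\qquad Z(\zeta)=\frac{[X_\zeta|1]}{\sqrt{1+X_\zeta\cdot X_\zeta}} .
\]
By convexity, the ball of radius $d^{-2}$ about $X$ lies in the body. Let $0\le\zeta\le\delta:=1/(2Rd^2)$. Given $Y$, the vector $X_\zeta$ is then uniform on a copy of the body scaled by $(1-\zeta)(1-1/d)$ and contained in the body. Its law is therefore at most $CP$, and $\|H(Z(\zeta))\|_{L^2}\le Cn^{-1/3}$.

For any $\zeta\in[0,1]$, one of $X_*$ and $Y$ enters $X_\zeta$ with coefficient at least $\frac14$. Two independent copies of $X_\zeta$ are thus at distance at least $c_0/4$, except with probability $e^{-c_0d}$. On $\{|\x|\le R\}$ the map $\z$ is bi-Lipschitz with constants depending only on $R$, and $\z\cdot\z'\ge2t_R^2-1$. Hence $|Z(\zeta)\cdot Z'(\zeta)|\le\rho$ outside the exceptional event, for some $\rho=\rho(R,c_0)<1$.

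For complex $\zeta$ we have $\operatorname{Re}(X_\zeta\cdot X_\zeta)\ge-4R^2(\operatorname{Im}\zeta)^2$. So $Z$ is holomorphic, with $|dZ/d\zeta|\le C$, on a convex neighborhood $U$ of $[0,1]$ that does not depend on $d$. Shrink $U$ and compare each $\zeta\in U$ with the nearest point of $[0,1]$. This gives $|Z(\zeta)|^2\le3$ and $\PP(|Z(\zeta)\cdot\overline{Z'(\zeta)}|>1)\le e^{-c_0d}$.

Take $J=\lfloor c_0d/\log9\rfloor$. By Lemma 1, the holomorphic function $h(\zeta)=H_{\le J}(Z(\zeta))\in L^2$ has norm at most $2$ on $U$. It is within $Ce^{-cd}$ of $H(Z(\zeta))$ on $[0,1]$. Apply \eqref{short} at a small fixed point of $(0,1)$, and then Harnack's inequality, to get $\omega_{[0,\delta],U}(1)\ge c/\log d$. The two-constants theorem gives
\[
\|h(1)\|\le C\big(n^{-1/3}+e^{-cd}\big)^{c/\log d}.
\]
Since $X_1\sim Q$ and $n\le e^d$, the upper bound follows.

For the converse let $M=\lceil3\log n/\log d\rceil\le4\log n/\log d$, and put $H_0(\check\z,t)=(t^2-\frac12)^M$. By \eqref{coef}, $\|H_0\|\le C2^M$. As in \S A.6, with probability tending to one \eqref{gram} applies and all samples satisfy $|t^2-\frac12|\le Cd^{-1}\log n\le d^{-1/3}$. Then $|H_0(\z_i)|\le1/n$. So some $H_1$ with $\|H_1\|\le Cn^{-1/2}\log n$ agrees with $H_0$ on the sample. At radius $2$ we have $|H_0|=0.3^M\ge n^{-5/\log d}$, which exceeds $2\|H_1\|$ for large $d$. The function $G=(H_0-H_1)/\|H_0-H_1\|$ therefore vanishes on the sample and satisfies $|G|\ge c\,(0.15)^M\ge n^{-C_L/\log d}$ at radius $2$.
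\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Work on $\{|\x|\le R\}$. Let $\mathcal B$ be the uniformly closed convex hull of the functions $\pm(\w\cdot\hat\x)_+$ with $|\w|\le1$. For $|y|\le R$ and $j\ge2$,
\[
y^j=j(j-1)\int_0^R\big[(y-b)_++(-1)^j(-y-b)_+\big]\,b^{j-2}\,db .
\]
Constants and linear functions need at most two neurons. So $(\boldsymbol v\cdot\x)^j\in C\mathcal B$ for $|\boldsymbol v|\le1$ and $j\le p$, and polarization gives $g\in C\|g\|_1\mathcal B$. Hence $f-g\in CV\mathcal B$. The class $\mathcal B$ is uniformly bounded, and has Rademacher complexity $O(n^{-1/2})$ by the contraction principle. In view of \eqref{samp}, it suffices to prove that
\begin{equation}\label{goal}
\mathcal E(R)\le C\big(\|h\|_{L^2(P)}+e^{-d}\big)^c\qquad\text{for }h\in\mathcal B,\quad\text{where }\mathcal E(r)=\E\,h(r\bxi)^2 .
\end{equation}
We may assume that $d$ is large and that $h$ is a finite convex combination of signed neurons.

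On a bounded interval, ReLU agrees with a compactly supported Lipschitz function, and such a function has an integrable Fourier transform. So $h$, and hence $h^2$, agrees on the ball with the Fourier transform of a complex measure of total variation at most $C$. Let $\mathfrak m$ be this measure for $h^2$. With $q=d/2-1$,
\[
\mathcal E(r)=\int\Omega(r|\boldsymbol\zeta|)\,d\mathfrak m(\boldsymbol\zeta),\qquad
\Omega(y)=\Gamma(q+1)(2/y)^qJ_q(y)=\prod_{i\ge1}\big(1-y^2/j_i^2\big).
\]
Here $J_q$ is the Bessel function and the $j_i$ are its positive zeros. We use the classical facts that $j_i>q$, that $\sum_ij_i^{-2}=1/(2d)$, and that $|J_q|\le1$ on the positive axis \cite{watson}.

For $0\le y\le q$, the product gives $0\le\Omega(y)\le e^{-y^2/(2d)}$. For $y\ge q$, Stirling's formula gives $|\Omega(y)|\le C\sqrt q\,(2/e)^q$. So for $r_1\le r\le R$, the frequencies $|\boldsymbol\zeta|>q/R$ contribute $O(e^{-cd})$ to $\mathcal E(r)$. The other frequencies contribute $\Psi(r^2)$, where
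\[
\Psi(w)=\int_{|\boldsymbol\zeta|\le q/R}\ \prod_i\big(1-w|\boldsymbol\zeta|^2/j_i^2\big)\,d\mathfrak m(\boldsymbol\zeta).
\]
Each factor is a convex combination of $1$ and $1-w/R^2$. Therefore $\Psi$ is holomorphic and bounded by $C$ on the disc $|w-R^2|<R^2$, which contains $[r_1^2,r_2^2]$.

The function $\mathcal E$ is nonnegative and $C$-Lipschitz, and $\int_{r_1}^{r_2}\mathcal E\le C\|h\|_{L^2(P)}^2$. Hence $\mathcal E\le C\|h\|_{L^2(P)}$ on $[r_1,r_2]$. The two-constants theorem, applied to $\log|\Psi|$ at $w=R^2$, proves \eqref{goal}.

For the last statement, Carath\'eodory's theorem in $\mathbb R^n$ gives an interpolant with $n+1$ neurons and $\sum_j|\alpha_j||\w_j|\le C\|g\|_1$. Rescale each neuron so that $|\alpha_j|=|\w_j|$. The squared weight norm is then at most $2C\|g\|_1$. Every minimizer thus satisfies $\sum_j|\alpha_j||\w_j|\le\frac12\sum_j(\alpha_j^2+|\w_j|^2)\le C\|g\|_1$, and the first statement applies with $\|f-g\|_n=0$.
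\end{proof}

\end{document}
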